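# When One Audit Suffices to Incentivize Recourse: A Sharp Threshold for Agents Who Learn from Their Peers

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits can persuade applicants to improve their features rather than lie about them. When the feature distribution is common knowledge, however, a liar can report whatever draws the least scrutiny, and deterrence requires auditing a constant fraction of approved applicants. We determine how much applicants must know for this conclusion to hold. In our model, each application carries a supporting record whose distribution has $d$ parameters known only to the principal. The principal holds $N$ past records, and each applicant has privately seen $m$ of them. We assume that records consist of independent bounded exponential-family fields with smooth priors, that $\ln N\ll m\le N^{1/2-\Omega(1)}$, and that there are polynomially many applicants. We prove a sharp threshold at $d^*=2m^2\ln(N/m^2)$, which depends on neither the families nor the priors. Above it, a single audit suffices for the whole population: in every equilibrium, with overwhelming probability, nobody manipulates. This remains true if the principal publishes $o(d/\ln N)$ further records. Below it, applicants can forge records that no test distinguishes from genuine ones, and sustaining honesty takes asymptotically as many audits as under uniform auditing.

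## 1 Introduction

A person rejected by a classifier can respond in two ways. They can change their circumstances until they qualify, which is *recourse* [Ustun *et al.*, 2019], or they can merely claim to have done so, which is *manipulation* [Hardt *et al.*, 2016]. A principal who explains what a successful application looks like helps with both.

Estornell *et al.* [2023] proposed audits as a way to keep the first response and deter the second. They found that the best policy audits all approved reports with equal probability. If some report were audited less often, every manipulator would submit it. This conclusion is costly, since the number of audits must grow linearly with the population. It also leaves no role for the natural practice of auditing applications that look suspicious.

The argument assumes that the feature distribution is common knowledge. An applicant who invents a second job, however, must also invent the pay slips and account activity that come with it, and may have seen only a few real examples. How many examples does a manipulator need before uniform auditing becomes the best that the principal can do? And how many can the principal afford to publish? We answer the first question up to a factor of $1+o(1)$ and locate the second transition as well.

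**Model:** We keep the fixed classifier, costless lies, costly recourse and fines of Estornell *et al.* [2023], and add a *supporting record* to each application. An agent who truly qualifies obtains a genuine record, while a manipulator must fabricate one. Records have independent fields from bounded exponential families, with $d$ parameters in total. The principal knows these parameters, holds an archive of $N$ genuine records, and has published $M$ others. Each of the $n$ agents sees the published records and $m$ archived ones. The principal does not know which $m$. The audit policy is public.

**Contributions:** For $\ln N\ll m\le N^{1/2-\Omega(1)}$ and $n$ at most polynomial in $N$, we show that the audit budget needed for honesty jumps from linear to one at

$$d^*=2m^2\ln(N/m^2).$$

If $d\ge(1+\epsilon)d^*$ and $M=o(d/\ln N)$, a policy that never performs more than one audit eliminates manipulation in every equilibrium, except with superpolynomially small probability. It rests on a linear-time screen that catches every method of fabricating a record.

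If $d\le(1-\epsilon)d^*$, we construct a forger whose output is indistinguishable from a genuine record, even to a principal who knows the parameters and inspects the whole archive. The forger blends its examples, monitors how closely its output resembles each one, and stops using any example that it has come to resemble too much. No policy can then sustain honesty with asymptotically fewer audits than uniform auditing.

We also quantify the cost of transparency. Above the threshold, the principal can publish $o(d)$ records and still need only $o(n)$ audits. Once $M/d\to\infty$, the linear budget returns.

## 2 Related Work

**Recourse and Transparency** Barsotti *et al.* [2022] study agents who imitate their peers under a fixed detection mechanism. Chen *et al.* [2025] show that a principal may withhold recourse because revealed features can be copied. We optimize the detection mechanism and let agents use their examples in any way they like.

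**Auditing Theory** Audit games were introduced by Blocki *et al.* [2013] and brought to strategic classification by Estornell *et al.* [2021; 2023]. More recently, Das *et al.* [2026] optimize audits against the worst equilibrium, and Ebrahimi and Franceschetti [2026] design per-feature audits jointly with the classifier. These works do not use agents' ignorance of what genuine reports look like as a source of deterrence. Our single-audit policy uses the priority ordering of Chassang *et al.* [2020]. It handles higher-order beliefs by an iteration in the style of Monderer and Samet [1989].

**Forgery and Tracing** The closest statistical problem is sample amplification [Axelrod *et al.*, 2020; 2022]. For many $d$-parameter families, about $\sqrt d$ samples can be turned into a larger set that looks genuine, provided that the verifier never sees the originals. For Gaussians, nearly $d$ samples are needed if the originals must be retained. In our problem the verifier holds the originals but cannot tell them from the rest of the archive. Mendelson *et al.* [2024] study a different forgery problem, in which an adversary perturbs a genuine Gaussian sample.

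Our screen builds on fingerprinting and tracing [Tardos, 2008; Dwork *et al.*, 2015], where order $m^2\log N$ coordinates suffice to identify a source. Lemma 3 is a conditional version of the integration-by-parts identity from that literature [Cai *et al.*, 2023]. Tests based on exceedances, and truncated second moments, come from sparse mixture detection [Ingster, 1997; Donoho and Jin, 2004]. Retiring overused examples is inspired by individual privacy accounting [Feldman and Zrnic, 2021]. To our knowledge, the threshold, the forger attaining it, and the consequences for auditing are new.

## 3 Model

Consider a bank that approves a credit card for anyone reporting enough income, and asks for recent account activity in support. The activity does not affect the decision, but the bank may use it to choose whom to audit. An applicant who really has the income simply submits a statement. One who does not must compose a statement, guided by the bank's published examples and by statements that acquaintances submitted in the past.

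**Agents** There are $n$ agents, with features $\mathbf x$ drawn i.i.d. from a fixed distribution on a finite set. The classifier is fixed and public. As in Estornell *et al.* [2023], an agent who already qualifies reports truthfully. Any other agent does nothing, performs recourse, or manipulates by reporting approved features at no cost.

Let $u(\mathbf x)>0$ be the value of approval. Let $u_0(\mathbf x)\ge0$ be the payoff of the better of the two honest options, with ties broken by a fixed rule. An audited manipulator is rejected and fined $C>0$, and audits cost honest agents nothing. A manipulation audited with probability $p$ pays $u(\mathbf x)-p(u(\mathbf x)+C)$. It is therefore strictly worse than honesty exactly when $p$ exceeds

$$\tau(\mathbf x)=\frac{u(\mathbf x)-u_0(\mathbf x)}{u(\mathbf x)+C}.$$

Let $\tau<1$ be the maximum of $\tau(\mathbf x)$ over unqualified features in the support. Let $h$ be the probability that an honest agent is approved, with or without recourse. We assume $\tau,h>0$.

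**Records** Every report of approved features includes a record $\mathbf r=(r_j)_j$. Field $r_j$ lies in $[0,1]^{d_j}$, and $d=\sum_jd_j$. An agent who truly qualifies receives a genuine record $\mathbf r\sim P_\theta$ after choosing their action. A manipulator may submit any point of $[0,1]^d$.

Under $P_\theta$ the fields are independent. Field $j$ follows an exponential tilt of a probability measure $\nu_j$ whose support lies in no hyperplane. We index the tilt by its mean $\theta_j$, and write $p_{\theta_j}$ for its density with respect to $\nu_j$ and $V(\theta_j)$ for its covariance. The density is positive and smooth in $\theta_j$, and

$$\nabla_{\theta_j}\ln p_{\theta_j}(r)=V(\theta_j)^{-1}(r-\theta_j).$$

The $\theta_j$ are independent. Each has a positive $C^1$ prior density $\pi_j$ on a closed box $\Theta_j$ in the interior of the convex hull of the support of $\nu_j$. The triples $(\nu_j,\Theta_j,\pi_j)$ are common knowledge and come from a fixed finite list. This covers binary and categorical attributes, fixed-size groups of dependent discrete attributes, and tilts of bounded continuous attributes.

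We write

$$\langle r,a\rangle_j=(r-\theta_j)^\top V(\theta_j)^{-1}(a-\theta_j).$$

This quantity is uniformly bounded. For fixed $r$ and a genuine field $a$,

$$\mathbb E\langle r,a\rangle_j=0,\qquad \mathbb E\langle r,a\rangle_j^2=\langle r,r\rangle_j,\qquad \mathbb E\langle a,a\rangle_j=d_j. \tag{1}$$

**Information** The principal knows $\theta$, holds genuine records $\mathbf a_1,\dots,\mathbf a_N$, and has published $M$ further genuine records. Agent $i$ has a private *view* $I_i$. It consists of the published records and the archived records indexed by a uniformly random $m$-element set $S_i\subseteq[N]$. Genuine records are independent given $\theta$. The sets $S_i$ and the agents' features are independent of each other and of everything else.

**Definition 1.** (Audit Policy) *The* state *$\sigma$ consists of $\theta$, the archive, the published records and the principal's private randomness. An audit policy specifies a public announcement, which is a function of $\sigma$ and is made before agents act. It also specifies the set of agents to audit, as a function of $\sigma$ and all $n$ reports.*

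The policy is common knowledge. By *equilibrium* we mean any Bayes-Nash equilibrium, possibly mixed or asymmetric.

**Asymptotics** Fix $\zeta>0$. Throughout, $N,n\to\infty$ with

$$m/\ln N\to\infty,\qquad m\le N^{1/2-\zeta},\qquad n\le N^{1/\zeta}.$$

Put $\ell=\ln(N/m^2)$ and $d^*=2m^2\ell$, so that $2\zeta\ln N\le\ell\le\ln N$. A quantity is *negligible* if it vanishes faster than every power of $1/N$. The symbols $K$ and $c$ denote positive constants that may change from line to line. They depend only on the list of fields and, in Section 5, on the constant $\rho$ chosen there.

## 4 Optimal Auditing

We begin with our main result.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. In the model and regime of Section 3, the following hold.*

*(a) If $d\ge(1+\epsilon)d^*$ and $M=o(d/\ln N)$, there is a policy that performs at most one audit on every report profile. In every equilibrium of this policy, the probability that any agent manipulates is negligible.*

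*(b) If $d\ge(1+\epsilon)d^*$ and $M=o(d)$, there is a policy under which every manipulation is strictly dominated by honesty. It performs $o(n)$ audits in expectation when agents are honest.*

*(c) If $d\le(1-\epsilon)d^*$ or $M/d\to\infty$, then under every policy, every equilibrium with $o(n)$ expected manipulators has at least $(1-o(1))\tau hn$ expected audits. Uniform auditing of approved reports has a fully honest equilibrium with $(1+o(1))\tau hn$ audits.*

**Remark:** *In (a) and (b), agents who would choose recourse if lying were impossible do choose it. Part (c) shows that the optimality of uniform auditing needs much less than common knowledge: order $\sqrt{d/\ln N}$ privately seen records are enough. Published records are far less useful to a manipulator, who needs order $d$ of them, because the principal knows exactly which records they are.*

The theorem rests on two statistical results.

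**Definition 2.** (Screen) *A* screen *decides whether to flag a record, as a function of the record and the state. It has* false-alarm rate *$\beta$ if a fresh genuine record is flagged with probability at most $\beta$. It has* miss rate *$\delta$ if, for every view $I$ and every $\mathbf r\in[0,1]^d$, the probability given $I$ that $\mathbf r$ is not flagged is at most $\delta$.*

**Theorem 2.** *If $d\ge(1+\epsilon)d^*$, there is a screen whose false-alarm and miss rates are each at most $e^{-cd/(m+M)}$ plus a negligible term.*

**Theorem 3.** *If $d\le(1-\epsilon)d^*$ or $M/d\to\infty$, an agent can compute from their view a random record $\mathbf r$ with the following property. The law of $(\sigma,\mathbf r)$ is within total variation distance $o(1)$ of the law of $\sigma$ together with a fresh genuine record.*

We prove these in Sections 5 and 6. First we convert them into statements about incentives.

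With only one audit, it is not enough to audit the first flagged report. An agent with an unusual view may expect someone else to be flagged and therefore lie, and that expectation can spread to other agents. A one-bit announcement prevents this.

**Lemma 1.** *Given a screen with rates $\beta$ and $\delta>0$, there is a policy using at most one audit such that, in every equilibrium, the probability that any agent manipulates is at most $8n(\beta+\sqrt\delta)/(1-\tau)$.*

*Proof.* Let $\eta=(1-\tau)/4$. We may assume $\sqrt\delta\le\eta/n$, since otherwise the bound exceeds one. Let $\mathcal G_0$ be the set of states in which a fresh genuine record is flagged with probability at most $\eta/n$. By Markov's inequality, $\mathbb P(\sigma\notin\mathcal G_0)\le n\beta/\eta$.

Let $I$ be the view of a generic agent. For $t\ge1$, define

$$\mathcal I_t=\{I:\mathbb P(\mathcal G_{t-1}\mid I)<\delta/\eta\},\qquad \mathcal G_t=\{\sigma\in\mathcal G_{t-1}:\mathbb P(\mathcal I_t\mid\sigma)\le\sqrt\delta\}.$$

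The sets $\mathcal G_t$ decrease to a set $\mathcal G$, and the sets $\mathcal I_t$ increase to a set $\mathcal I$. Passing to the limit,

$$\mathbb P(\mathcal G\mid I)\ge\delta/\eta\ \text{ for }I\notin\mathcal I,\qquad \mathbb P(\mathcal I\mid\sigma)\le\sqrt\delta\ \text{ for }\sigma\in\mathcal G.$$

Few states are removed. For $I\in\mathcal I$, let $t(I)$ be the first $t$ with $I\in\mathcal I_t$. If $\sigma\in\mathcal G_{t-1}\setminus\mathcal G_t$, then $I\in\mathcal I_t$ with conditional probability above $\sqrt\delta$, and in that case $\sigma\in\mathcal G_{t(I)-1}$. Hence

$$\sqrt\delta\;\mathbb P(\mathcal G_0\setminus\mathcal G)\le\mathbb P\big(I\in\mathcal I,\ \sigma\in\mathcal G_{t(I)-1}\big)\le\delta/\eta.$$

The policy announces whether $\sigma\in\mathcal G$ and audits the flagged agent of lowest index. We claim that after the announcement $\mathcal G$, agent $i$ does not manipulate if $I_i\notin\mathcal I$. Suppose this holds for all earlier agents.

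An earlier agent can then be flagged only if their view is in $\mathcal I$ or their genuine record is flagged. Given any $\sigma\in\mathcal G$, this has probability at most $2\eta/n$, independently of $I_i$. Given $I_i$ and the announcement, any record submitted by $i$ escapes the screen with probability at most $\delta/\mathbb P(\mathcal G\mid I_i)\le\eta$. So every manipulation by $i$ is audited with probability at least $1-3\eta>\tau$. The claim follows by induction, using only iterated strict dominance.

Thus manipulation requires $\sigma\notin\mathcal G$, or $\sigma\in\mathcal G$ together with some view in $\mathcal I$. These events have total probability at most $n\beta/\eta+\sqrt\delta/\eta+n\sqrt\delta$. □

**Lemma 2.** *Suppose agents can forge records with total variation error $\iota$, in the sense of Theorem 3. Let $\gamma>0$ be the probability of an unqualified feature vector attaining $\tau$. In any equilibrium of any policy, if the expected number of manipulators is $\mu$, the expected number of audits is at least $(\tau-\iota)hn-(1+1/\gamma)\mu$.*

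*Proof.* Fix agent $i$, let the others follow the equilibrium, and let $\mu_i$ be the probability that $i$ manipulates. Let $p_i$ be the probability that $i$ is audited on submitting a genuine record, with features drawn as those of an honestly approved agent. Given $\sigma$, the other reports are independent of $i$'s view. Replacing the genuine record by a forgery therefore gives audit probability at most $p_i+\iota$.

An agent whose features attain $\tau$ is honest with probability at least $1-\mu_i/\gamma$. At any view and announcement where honesty is a best response for this agent, every manipulation is audited with conditional probability at least $\tau$. Features are independent of views and of the state, so $p_i+\iota\ge\tau(1-\mu_i/\gamma)$.

If $i$ were always honest, $i$ would be audited with probability at least $hp_i$. Equilibrium play differs from honest play with probability $\mu_i$, so $i$ is audited with probability at least $hp_i-\mu_i$. Summing over $i$ gives the bound. □

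*Proof of Theorem 1.* In (a), $d/(m+M)$ grows faster than $\ln N$. Both rates in Theorem 2 are then negligible, and Lemma 1 applies.

In (b), both rates are $o(1)$. Audit every flagged report. Any manipulation is audited with probability at least $1-\delta>\tau$, whatever the others do. Honest play triggers at most $n\beta$ audits in expectation.

The lower bound in (c) follows from Theorem 3 and Lemma 2. For the upper bound, fix $\epsilon'>0$ and audit $B=\lceil(1+\epsilon')\tau hn\rceil$ approved reports uniformly, or all of them if there are fewer. When the others are honest, a manipulator is audited with probability

$$\mathbb E\min\Big\{1,\frac{B}{1+\mathrm{Bin}(n-1,h)}\Big\}\longrightarrow\min\{1,(1+\epsilon')\tau\}>\tau.$$

Let $\epsilon'$ tend to zero slowly. □

## 5 Screening Records

A fabricated record that fits $\theta$ must resemble the examples from which it was made. We show that its similarities to those examples sum to nearly $d$. Some archived records then have similarity near $d/m$ or more, and the screen looks for an excess of such records.

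Choose $\rho>0$ with $(1-16\rho)(1+\epsilon)\ge1$. For each kind of field, choose a smooth $w_j:\Theta_j\to[0,1]$ that vanishes on the boundary and has prior mean at least $1-\rho$. Define

$$Z(\mathbf r,\mathbf a)=\sum_jw_j(\theta_j)\langle r_j,a_j\rangle_j,\qquad Y(\mathbf r,\mathbf a)=\Big(Z(\mathbf r,\mathbf a)-(1-7\rho)\frac dm\Big)_+,$$

and let $H(\mathbf r)=\sum_jH_j$, where

$$H_j=d_jw_j(\theta_j)-(r_j-\theta_j)^\top\frac{\nabla(w_j\pi_j)(\theta_j)}{\pi_j(\theta_j)}.$$

The principal privately draws $N$ decoy records $\mathbf a'_k\sim P_\theta$. The screen flags $\mathbf r$ unless it passes all four of the following tests.

- **(T1)** $\sum_j\langle r_j,r_j\rangle_j\le(1+\rho)d$.
- **(T2)** $H(\mathbf r)\ge(1-2\rho)d$.
- **(T3)** $\sum_{\mathbf a\text{ published}}Z(\mathbf r,\mathbf a)\le\rho d$.
- **(T4)** $\sum_{k=1}^NY(\mathbf r,\mathbf a_k)-\sum_{k=1}^NY(\mathbf r,\mathbf a_k')\le\rho d$.

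Evaluating these tests takes $O((N+M)d)$ arithmetic operations.

**Lemma 3.** *For every view $I$ and every $\mathbf r\in[0,1]^d$,*

$$\mathbb P\Big(\sum_{\mathbf a\in I}Z(\mathbf r,\mathbf a)<H(\mathbf r)-\rho d\ \Big|\ I\Big)\le e^{-cd/(m+M)}.$$

*Proof.* Given $I$, the $\theta_j$ are independent. The density of $\theta_j$ is proportional to $\pi_je^{\Lambda}$, where

$$\nabla\Lambda(\theta_j)=\sum_{\mathbf a\in I}V(\theta_j)^{-1}(a_j-\theta_j).$$

The first two derivatives of $\Lambda$ are bounded by $K(m+M)$. For any $C^1$ vector field $g$ vanishing on the boundary of $\Theta_j$, the integral of $\operatorname{div}(\pi_je^\Lambda g)$ is zero. Hence

$$\mathbb E[g\cdot\nabla\Lambda\mid I]=-\mathbb E[\operatorname{div}(\pi_jg)/\pi_j\mid I]. \tag{2}$$

Take $g(\theta_j)=w_j(\theta_j)(r_j-\theta_j)$. Then $g\cdot\nabla\Lambda=\sum_{\mathbf a\in I}w_j\langle r_j,a_j\rangle_j$ and $-\operatorname{div}(\pi_jg)/\pi_j=H_j$. So $\xi_j=g\cdot\nabla\Lambda-H_j$ has conditional mean zero, and $|\xi_j|\le K(m+M)$.

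Applying (2) to the field $(g\cdot\nabla\Lambda)g$ gives $\mathbb E[(g\cdot\nabla\Lambda)^2\mid I]\le K(m+M)$. Thus $\mathbb E[\xi_j^2\mid I]\le K(m+M)$. Bernstein's inequality for $\sum_j\xi_j$ proves the claim. □

**Lemma 4.** *Fix $\theta$ and a record $\mathbf r$ satisfying (T1). Let $\bar Y$ be the mean of $Y(\mathbf r,\mathbf a)$ for a fresh genuine $\mathbf a$. Then $\bar Y\le m$. Moreover, the sum of $Y(\mathbf r,\cdot)$ over any given number $N'\le N$ of fresh genuine records is within $\rho d/2$ of $N'\bar Y$, except with negligible probability, uniformly in $\theta$ and $\mathbf r$.*

*Proof.* By (1) and (T1), $Z$ is a sum of independent, centered, bounded terms with total variance at most $(1+\rho)d$. For large $m$, this gives $\mathbb Ee^{Z/m}\le\exp((1+2\rho)d/(2m^2))$. With $X=Y/m\ge0$, we obtain

$$\mathbb E[e^X-1]\le\mathbb E\exp\Big(\frac Zm-(1-7\rho)\frac d{m^2}\Big)\le\exp\Big(-(1-16\rho)\frac d{2m^2}\Big)\le e^{-\ell}=\frac{m^2}N.$$

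In particular $\mathbb EX\le1$, so $\bar Y\le m$.

For $|\phi|\le1$ we have $e^{\phi X}\le1+\phi X+\phi^2(e^X-1)$. Hence $\mathbb Ee^{\phi(X-\mathbb EX)}\le\exp(\phi^2m^2/N)$. Apply Chernoff's bound with $\phi=\pm\sqrt{\ln N}/m$. The probability of the stated deviation is at most

$$2\exp\Big(\ln N-\sqrt{\ln N}\,\frac{\rho d}{2m^2}\Big)\le2\exp\big(\ln N-\rho\ell\sqrt{\ln N}\big),$$

which is negligible. □

*Proof of Theorem 2.* Let $\mathbf r$ be genuine. The sum in (T1) has mean $d$, and $H(\mathbf r)$ has mean at least $(1-\rho)d$. Both are sums of independent bounded terms. By Hoeffding's inequality, each of the two tests fails with probability at most $e^{-cd}$, which is negligible.

Given $\theta$ and $\mathbf r$, the sum in (T3) has at most $Md$ independent, centered, bounded terms. So (T3) fails with probability at most $e^{-cd/(m+M)}$. When (T1) holds, Lemma 4 shows that (T4) fails with negligible probability. This bounds the false-alarm rate.

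Now fix a view $I$, with archive indices $S$, and any record $\mathbf r$. Suppose $\mathbf r$ passes (T1)–(T3) and the event in Lemma 3 does not occur. Then

$$\sum_{k\in S}Z(\mathbf r,\mathbf a_k)\ge(1-4\rho)d,\qquad\text{and so}\qquad\sum_{k\in S}Y(\mathbf r,\mathbf a_k)\ge3\rho d.$$

Given $I$ and $\theta$, the other $N-m$ archived records and the $N$ decoys are fresh genuine records. By Lemma 4, except with negligible probability, the left side of (T4) is at least

$$3\rho d+(N-m)\bar Y-N\bar Y-\rho d\ \ge\ 2\rho d-m^2\ >\ \rho d.$$

The last step uses $d/m^2\to\infty$. So $\mathbf r$ is flagged, which bounds the miss rate. □

## 6 Forging Records

We now prove Theorem 3. We fix $\theta$, and all bounds are uniform in it.

For each kind of field, choose a smooth map $\chi$ from $[0,1]^{d_j}$ into a slightly enlarged box of valid means, equal to the identity near $\Theta_j$. Put $\tilde p_v=p_{\chi(v)}$ and $\tilde V(v)=V(\chi(v))$.

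The case $M/d\to\infty$ is immediate. The agent draws field $j$ from $\tilde p_{v_j}$, where $v_j$ is the average of that field in the published records. Given the state, the Kullback-Leibler divergence from $P_\theta$ is at most $K\sum_j\|v_j-\theta_j\|^2$. Its expectation is at most $Kd/M$, and Pinsker's inequality finishes the proof.

From here on, $d\le(1-\epsilon)d^*$. The agent uses only the $m$ private records. Given $\theta$, the published records and the principal's randomness are then independent of the archive and the forgery, so we ignore them.

**Forging One Field** We drop the index $j$ where possible. Given $s$ genuine values $a_1,\dots,a_s$ with average $\bar a$, the agent draws $r$ from the bias-corrected density

$$q(r\mid\bar a)=\tilde p_{\bar a}(r)-\frac1{2s}\operatorname{tr}\Big(\tilde V(\bar a)\,\nabla_v^2\tilde p_v(r)\big|_{v=\bar a}\Big). \tag{3}$$

The correction integrates to zero and is $O(1/s)$, while $\tilde p$ is bounded below. So $q$ is a probability density for large $s$.

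Let $\mathbb E_0$ denote expectation when $r,a_1,\dots,a_s$ are independent and genuine. Let $L=q(r\mid\bar a)/p_\theta(r)$. For $F\subseteq[s]$, define

$$L_F=\mathbb E_0[L\mid r,a_F],\qquad X_F=\frac1s\sum_{k\in F}\langle r,a_k\rangle.$$

**Lemma 5.** *For every $k\in[s]$ and $F\subseteq[s]$,*

$$\mathbb E_0[L\langle r,a_k\rangle]=\frac{d_j}s+O(s^{-3/2}),\qquad \mathbb E_0\big[L_F^2e^{-X_F}\big]\le1-\frac{|F|d_j}{2s^2}+\frac{K|F|}{s^{5/2}}+\frac K{s^3}.$$

*Proof.* Let $\Delta=\bar a-\theta$. Taylor expansion of (3) at $\theta$ gives $L=1+\langle r,\bar a\rangle+\psi$, where

$$\psi=\frac{\operatorname{tr}\big(\nabla_\theta^2p_\theta(r)\,(\Delta\Delta^\top-V(\theta)/s)\big)}{2p_\theta(r)}+O\big(\|\Delta\|^3+\|\Delta\|/s\big).$$

The leading term has mean zero given $r$, and $\mathbb E_0\|\Delta\|^t=O(s^{-t/2})$ for fixed $t$. Therefore

$$\mathbb E_0[\psi^2\mid r]\le Ks^{-2},\qquad|\mathbb E_0[\psi\mid r]|\le Ks^{-3/2}.$$

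Also $\mathbb E_0\psi=0$, because $\mathbb E_0L=1$.

By symmetry, $\mathbb E_0[L\langle r,a_k\rangle]=\mathbb E_0[L\langle r,\bar a\rangle]$. This equals $d_j/s+\mathbb E_0[\psi\langle r,\bar a\rangle]$ by (1). Cauchy-Schwarz gives the first claim.

For the second claim, write $L_F=1+X_F+\psi_F$ with $\psi_F=\mathbb E_0[\psi\mid r,a_F]$. Suppose $F$ is nonempty, condition on $r$, and center $\psi$. Its projections onto $\lfloor s/|F|\rfloor$ disjoint groups of $|F|$ values are orthogonal and have equal norms. Bessel's inequality and the bound on $\mathbb E_0[\psi\mid r]$ give

$$\mathbb E_0\psi_F^2\le K(1+|F|)/s^3,$$

which also holds for empty $F$.

Both $X_F$ and $\psi_F$ are bounded, so

$$L_F^2e^{-X_F}=1+X_F+2\psi_F-\tfrac12X_F^2+O\big(|X_F|^3+|X_F\psi_F|+\psi_F^2\big).$$

The two linear terms have mean zero, and $\mathbb E_0X_F^2=|F|d_j/s^2$. Finally, $\mathbb E_0|X_F|^3\le K|F|^{3/2}/s^3$ and $\mathbb E_0|X_F\psi_F|$ are both at most $K|F|/s^{5/2}$. □

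**Forging a Record** Fix a small constant $\rho\in(0,1/2)$ and a large integer $R$, both chosen below. Split the fields into $R$ blocks, each of total dimension at most

$$D=\lceil(1-\epsilon)d^*/R\rceil+\max_jd_j.$$

Pad each block to dimension exactly $D$ with fair-coin fields. The agent can simulate these fields for their own examples, and deleting them afterwards cannot increase total variation distance. Put

$$s=\lceil(1-\rho)m\rceil,\qquad\lambda=D/s^2=\Theta(\ln N).$$

The agent orders their examples at random, and we relabel them $\mathbf a_1,\dots,\mathbf a_m$. The first $s$ form the *active set* $A_1$, and the rest form a reserve. For $b=1,\dots,R$, the agent does the following.

1. Draw each field $r_j$ of block $b$ independently from (3), using the average $\bar a_j$ over $A_b$.
2. For each $k\in A_b$, compute
$$\hat T_{kb}=\frac1s\sum_{j\in\text{block }b}(r_j-\bar a_j)^\top\tilde V(\bar a_j)^{-1}(a_{kj}-\bar a_j).$$
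3. Mark $k$ if $\hat T_{kb}>\rho\lambda$. Form $A_{b+1}$ by replacing the marked examples with unused reserve examples, in order, for as long as the reserve lasts.

The agent uses $\hat T_{kb}$ as a proxy for the *exposure* of example $k$, which depends on the unknown $\theta$:

$$T_{kb}=\frac1s\sum_{j\in\text{block }b}\langle r_j,a_{kj}\rangle_j.$$

**Lemma 6.** *Let $\kappa=2\lambda+K_1\sqrt{\lambda\ln N}$, for a suitable constant $K_1$ independent of $\rho$ and $R$. With probability $1-o(1)$, every $k\in[m]$ satisfies*

$$\sum_{b:\,k\in A_b}T_{kb}\le(1+2\rho)\lambda\,|\{b:k\in A_b\}|+\kappa. \tag{4}$$

*Proof.* Condition on the blocks before $b$. This fixes $A_b$, and the fields of block $b$ remain independent of one another. Take $k\in A_b$.

Each summand of $\hat T_{kb}$ is bounded. It has mean zero, because the active examples are exchangeable and the summands add to zero over $k\in A_b$. Thus $\operatorname{Var}\hat T_{kb}\le K\lambda$, and $k$ is marked with probability at most $K/(\rho^2\lambda)$. The expected total number of marks is $o(m)$. With probability $1-o(1)$ the reserve therefore suffices, and no example is marked twice.

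By Lemma 5, $T_{kb}-\hat T_{kb}$ has mean $(1+o(1))\lambda$. Its $j$th term is at most $K\|\bar a_j-\theta_j\|/s$ in absolute value, so its variance is at most $K\lambda/s$. Chebyshev's inequality gives

$$\mathbb P\big(T_{kb}-\hat T_{kb}>(1+\rho)\lambda\big)\le K/(\rho^2\lambda s).$$

Hoeffding's inequality gives $\mathbb P(T_{kb}>\kappa)\le1/N$ for a suitable $K_1$.

A union bound over the $Rs$ active pairs excludes both events with probability $1-o(1)$. Each unmarked pair then has $T_{kb}\le(1+2\rho)\lambda$, and each marked pair has $T_{kb}\le\kappa$. □

Let $f$ be the density of $(\mathbf r,\mathbf a_1,\dots,\mathbf a_m)$ with respect to $P_\theta^{m+1}$, multiplied by the indicator that (4) holds for all $k$. We extend $\mathbb E_0$ to whole records, so that under it all records are independent and genuine. For $F\subseteq[m]$, let $f_F=\mathbb E_0[f\mid\mathbf r,\mathbf a_F]$.

**Lemma 7.** *The constants $\rho$ and $R$ can be chosen so that, uniformly over $F\subseteq[m]$,*

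$$\mathbb E_0f_F^2\le(1+o(1))\,\Gamma^{|F|},\qquad\text{where }\Gamma=e^{(1-\epsilon/4)\ell}.$$

*Proof.* For a set $A$ of at most $s$ examples, let $L_A^{(b)}$ be the product, over the fields of block $b$, of the functions $L_A$ from Lemma 5. The untruncated density is $\prod_bL^{(b)}_{A_b}$, and $A_b$ is determined by the blocks before $b$.

Split $f$ according to the *pattern* $(F_1,\dots,F_R)$, where $F_b=F\cap A_b$. There are at most $2^{R|F|}$ patterns. For a given pattern, put

$$v=\sum_b|F_b|\le R|F|,\qquad T=\sum_b\sum_{k\in F_b}T_{kb},\qquad T^*=(1+2\rho)\lambda v+\kappa|F|.$$

By (4), $f$ vanishes on this pattern unless $T\le T^*$. For a fixed pattern, $T$ depends only on $(\mathbf r,\mathbf a_F)$.

Now integrate out the examples outside $F$, one block at a time, starting from block $R$. Given the earlier blocks, $A_b$ is fixed. On the event $F\cap A_b=F_b$, integrating $L^{(b)}_{A_b}$ gives $L^{(b)}_{F_b}$, which depends only on $(\mathbf r,\mathbf a_F)$. We bound the indicator of that event by one and move to the preceding block. This yields

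$$f_F\le\sum_{\text{patterns}}\mathbb I[T\le T^*]\prod_bL^{(b)}_{F_b}.$$

Use $\mathbb I[T\le T^*]\le e^{T^*-T}$ and apply Lemma 5 to every field. The second moment of each summand is at most

$$\exp\Big(T^*-\frac{v\lambda}2+\frac{Kv\lambda}{\sqrt s}+\frac{KR\lambda}s\Big)\le(1+o(1))\exp\Big(|F|\big[(\tfrac12+3\rho)R\lambda+\kappa\big]\Big).$$

Here we used $\lambda/s\to0$. By Minkowski's inequality, summing over patterns multiplies this bound by at most $4^{R|F|}$.

It remains to choose the constants. We have $R\lambda\le(2+o(1))(1-\epsilon)\ell/(1-\rho)^2$. Choose $\rho$ so that

$$(1+6\rho)(1-\epsilon)/(1-\rho)^2\le1-\epsilon/2.$$

For large $N$ we have $\lambda\le9\ell/R$, and $\ln N\le\ell/(2\zeta)$. So we can choose $R$ with $\kappa\le\epsilon\ell/8$. Then $(\tfrac12+3\rho)R\lambda+\kappa+R\ln4\le(1-\epsilon/4)\ell$ for large $N$. □

*Proof of Theorem 3.* Return to the full archive. Let $S$ be the agent's uniformly random ordered tuple of $m$ indices, and put $\bar f=\mathbb E_Sf(\mathbf r,\mathbf a_S)$. This is the density, with respect to $P_\theta^{N+1}$, of a measure dominated by the joint law of the forgery and the archive. By Lemma 6, $\mathbb E_0\bar f=1-o(1)$.

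Take two tuples $S,S'$ that share $k$ indices, occupying positions $F$ in $S$ and $F'$ in $S'$. Given $\mathbf r$ and the shared records, $f(\mathbf r,\mathbf a_S)$ and $f(\mathbf r,\mathbf a_{S'})$ are independent under $\mathbb E_0$. By Cauchy-Schwarz and Lemma 7,

$$\mathbb E_0\big[f(\mathbf r,\mathbf a_S)f(\mathbf r,\mathbf a_{S'})\big]\le\sqrt{\mathbb E_0f_F^2\;\mathbb E_0f_{F'}^2}\le(1+o(1))\Gamma^k.$$

Two independent random tuples share at least $k$ indices with probability at most $\binom mk(m/N)^k\le(m^2/N)^k/k!$. Therefore

$$\mathbb E_0\bar f^2\le(1+o(1))\exp(\Gamma m^2/N)=(1+o(1))\exp\big(e^{-\epsilon\ell/4}\big)=1+o(1).$$

It follows that $\mathbb E_0(\bar f-1)^2=o(1)$. The discarded mass is also $o(1)$. So the joint law of the forgery and the archive is within total variation distance $o(1)$ of $P_\theta^{N+1}$. □

## 7 Conclusion

Whether targeted audits can beat uniform ones depends on how much agents know about genuine applications. In the model and regime studied here, the transition occurs at $d=2m^2\ln(N/m^2)$. Below it, no use of the records saves a constant fraction of the audits needed to sustain honesty. Above it, one audit induces recourse across the population, and the principal can publish $o(d/\ln N)$ examples without losing that guarantee.

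The positive results require that the principal hold every genuine record an agent has seen. An agent with one genuine record from outside the archive could submit it unchanged, and if all agents had one, Lemma 2 would apply with $\iota=0$. The screen is efficient, but we do not claim that the announcement in Lemma 1 can be computed efficiently. We also leave open the case $M=\Theta(d)$, views of size $m\ge N^{1/2-o(1)}$, and records with dependence across many fields.

## References

[Axelrod *et al.*, 2020] Brian Axelrod, Shivam Garg, Vatsal Sharan, and Gregory Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*, 2020.

[Axelrod *et al.*, 2022] Brian Axelrod, Shivam Garg, Yanjun Han, Vatsal Sharan, and Gregory Valiant. On the statistical complexity of sample amplification. *arXiv:2201.04315*, 2022.

[Barsotti *et al.*, 2022] Flavia Barsotti, Rüya Gökhan Koçer, and Fernando P. Santos. Transparency, detection and imitation in strategic classification. In *IJCAI*, 2022.

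[Blocki *et al.*, 2013] Jeremiah Blocki, Nicolas Christin, Anupam Datta, Ariel D. Procaccia, and Arunesh Sinha. Audit games. *arXiv:1303.0356*, 2013.

[Cai *et al.*, 2023] T. Tony Cai, Yichen Wang, and Linjun Zhang. Score attack: A lower bound technique for optimal differentially private learning. *arXiv:2303.07152*, 2023.

[Chassang *et al.*, 2020] Sylvain Chassang, Lucia Del Carpio, and Samuel Kapon. Making the most of limited government capacity: Theory and experiment. Working paper, Princeton University, 2020.

[Chen *et al.*, 2025] Yatong Chen, Andrew Estornell, Yevgeniy Vorobeychik, and Yang Liu. To give or not to give? The impacts of strategically withheld recourse. In *AISTATS*, 2025.

[Das *et al.*, 2026] Sanmay Das, Fang-Yi Yu, and Yuang Zhang. Optimally auditing adversarial agents. *arXiv:2604.25085*, 2026.

[Donoho and Jin, 2004] David Donoho and Jiashun Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32:962–994, 2004.

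[Dwork *et al.*, 2015] Cynthia Dwork, Adam Smith, Thomas Steinke, Jonathan Ullman, and Salil Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[Ebrahimi and Franceschetti, 2026] Raman Ebrahimi and Massimo Franceschetti. Strategic classification has a missing lever: Audit risk. *arXiv:2609.22534*, 2026.

[Estornell *et al.*, 2021] Andrew Estornell, Sanmay Das, and Yevgeniy Vorobeychik. Incentivizing truthfulness through audits in strategic classification. In *AAAI*, 2021.

[Estornell *et al.*, 2023] Andrew Estornell, Yatong Chen, Sanmay Das, Yang Liu, and Yevgeniy Vorobeychik. Incentivizing recourse through auditing in strategic classification. In *IJCAI*, 2023.

[Feldman and Zrnic, 2021] Vitaly Feldman and Tijana Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

[Hardt *et al.*, 2016] Moritz Hardt, Nimrod Megiddo, Christos Papadimitriou, and Mary Wootters. Strategic classification. In *ITCS*, 2016.

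[Ingster, 1997] Yuri I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69, 1997.

[Mendelson *et al.*, 2024] Shahar Mendelson, Grigoris Paouris, and Roman Vershynin. Can we spot a fake? *arXiv:2410.18880*, 2024.

[Monderer and Samet, 1989] Dov Monderer and Dov Samet. Approximating common knowledge with common beliefs. *Games and Economic Behavior*, 1:170–190, 1989.

[Tardos, 2008] Gábor Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.

[Ustun *et al.*, 2019] Berk Ustun, Alexander Spangher, and Yang Liu. Actionable recourse in linear classification. In *Conference on Fairness, Accountability, and Transparency*, 2019.
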